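\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\W}{\bv{W}}
\newcommand{\vv}{\bv{v}}
\newcommand{\uu}{\bv{u}}
\newcommand{\p}{\bv{p}}
\newcommand{\expe}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\mse}[1]{\mathrm{MSE}\left[\hat{\tau}_{#1}\right]}

\title{The Role of Parity in the Optimality of Pairwise Matching for an Incidence Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the comparison of designs for a two-arm experiment with a binary outcome. Two theorems of Kapelner, Krieger and Azriel state that, once the subjects are sorted by their summed response probabilities, pairing neighbors (1) has the least mean squared error among block designs and (2) is minimax. We prove (1) in a few lines from a summation by parts and the fact that an odd number of signs cannot add to zero. The proof needs neither the mixture representation nor the rearrangement inequality used by Bai (2022). It covers every balanced design with nonpositively correlated assignments, and it identifies the ties that the original statement overlooks. We also give a short proof of (2) that accounts for the whole mean squared error and yields the minimax value.
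\end{abstract}

\section{Introduction}\label{sec:intro}

Our purpose is to explain, as briefly as possible, why pairs are the best blocks. An experimenter must divide $2n$ subjects, all known in advance, evenly between treatment and control. Each subject then produces an \emph{incidence} (binary) response, and the treatment effect is estimated by the difference between the two arms' averages. The experimenter controls only the \emph{design}, that is, the distribution of the assignment. A block design (BL) partitions the subjects and treats a random half of each block. With a single block it is the balanced complete randomization design (BCRD), and with blocks of two similar subjects it is pairwise matching \citep[PM;][]{Greevy2004}.

Suppose the subjects can be sorted by the sum of their response probabilities in the two arms, and PM pairs neighbors in that order. The main theorem of \citet[Theorem 3.1]{KKA} says that PM is then the best block design in mean squared error (MSE). Their proof expands each block's contribution into a triangular array of squared differences, allots entries of the array to the matched pairs, and splits the entries that were allotted twice. Their Theorem 3.2 says that PM is minimax. All our references to that paper are to its arXiv version of September 2022.

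The optimality of PM among block designs was obtained earlier, for general responses and arbitrary partitions, by \citet[Theorem 2.1]{Bai2022}, who credits \citet{Barrios2013} with the comparison among pairings under a constant treatment effect. Bai's is the simplest previous proof we know. It rests on two lemmas: every block design is a mixture of paired designs, and pairing neighbors minimizes the sum of squared differences among all pairings. The second is deduced from the rearrangement inequality of \citet{HLP}. The proof in \citet[Theorem 3]{Zhao2024} instead applies a four-point inequality repeatedly, first to pass from blocks to pairs and then to find the best pairs. In other directions, \citet[Theorem 3.3]{AKK} extend the comparison of equally sized blocks to unequal allocation, and \citet{Kallus2018} derives PM from a worst-case balance criterion for Lipschitz responses.

We do not reduce blocks to pairs, and we do not optimize over pairings. We follow the running excess of treated over control subjects along the sorted list. After an odd number of subjects this excess cannot be zero, which forces a certain amount of error on every block design, and PM incurs exactly that amount. The ingredients are old. Summation by parts is the standard tool for monotone sequences. The parity observation is the one behind the odd-set constraints of \citet{Edmonds1965}, and \citet[Section A.4]{KKA} use parity to evaluate PM at step vectors in their minimax argument. Our contribution is to notice that these ingredients suffice for the main theorem.

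Section~\ref{sec:model} fixes notation, Section~\ref{sec:results} states the results, Section~\ref{sec:numerical} illustrates them with four subjects and Section~\ref{sec:discussion} compares the proofs. Our proofs are in the Supplementary Material and rely on no cited result. The central one is Section~\ref{app:main}.

\section{The Model and Designs}\label{sec:model}

A design is a random vector $\W\in\{-1,+1\}^{2n}$, where $W_i=+1$ means that subject $i$ is treated. We always require
\begin{center}
(A1) $\ W_1+\dots+W_{2n}=0$, \qquad (A2) $\ \expe{W_i}=0$ for every $i$,
\end{center}
and write $\mathcal{W}$ for the set of these designs. Given $\W$, the responses $Y_1,\dots,Y_{2n}$ are independent Bernoulli variables. The mean of $Y_i$ is $p_{T,i}$ if $W_i=+1$ and $p_{C,i}$ if $W_i=-1$. The estimand and its estimator are
\[
\tau:=\frac{1}{2n}\sum_{i=1}^{2n}(p_{T,i}-p_{C,i}),\qquad \hat{\tau}_{\W}:=\frac1n\,\W^\top\bv{Y}.
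\]
Put $\vv:=\p_T+\p_C$. A standard calculation \citep[Equation 4]{KKA}, repeated for completeness in Section~\ref{app:mse}, gives
\begin{equation}\label{eq:mse}
4n^2\,\mse{\W}=\expe{(\vv^\top\W)^2}+2\sum_{i=1}^{2n}\bigl(p_{T,i}(1-p_{T,i})+p_{C,i}(1-p_{C,i})\bigr).
\end{equation}
We call the first term the \emph{imbalance} and the second the \emph{noise}. For given probabilities, all designs have the same noise.

Throughout, the subjects are numbered so that $v_1\le\dots\le v_{2n}$. The \emph{gaps} are $g_k:=v_{k+1}-v_k\ge0$ for $1\le k<2n$.

A block design partitions the subjects into $B$ blocks of even sizes $n_1,\dots,n_B$ and treats a uniformly chosen half of each block, independently across blocks. The blocks are \emph{consecutive} if each is an interval of indices, which is the case studied by \citet{KKA}. Assignments in different blocks are uncorrelated. Within block $b$ they are exchangeable and add to zero, so any two have correlation $-1/(n_b-1)$. Every block design therefore satisfies
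\begin{center}
(A3) $\ \expe{W_iW_j}\le0$ whenever $i\ne j$.
\end{center}

PM is the block design with blocks $\{1,2\},\{3,4\},\dots,\{2n-1,2n\}$. Its pairs contribute independent symmetric terms $\pm g_1,\pm g_3,\dots$ to $\vv^\top\W$, so
\begin{equation}\label{eq:pm}
\mathbb{E}_{PM}\left[(\vv^\top\W)^2\right]=\sum_{k\text{ odd}}g_k^2 .
\end{equation}

\section{Theoretical Results}\label{sec:results}

The main theorem is proved in Section~\ref{app:main}.

\begin{theorem}[No block design improves on PM]\label{thm:main}
For every $n$ and all probabilities with $\vv$ sorted,
\[
\mse{PM}\le\mse{\W}
\]
for every $\W\in\mathcal{W}$ that satisfies (A3). In particular, this holds for every block design with even block sizes, whether or not the blocks are equally sized or consecutive.
\end{theorem}

\citet{KKA} state a strict inequality for all $\vv$ when $B<n$. That cannot hold without exception: all designs tie when $\vv$ is constant (their Remark 3.3), and their proof establishes the weak inequality. \citet{AKK} note a further tie, when $\vv$ has only one nonzero entry. In Section~\ref{app:strict} we read off from our proof exactly when the strict statement is true.

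\begin{remark}[When PM is strictly better]\label{rem:strict}
(a) A design with consecutive blocks has the same MSE as PM if and only if each block $b$ contains $n_b-1$ subjects with a common value of $v_i$. (b) If the $v_i$ are distinct, every block design other than PM has strictly larger MSE than PM.
\end{remark}

Without (A3), a design can beat PM at a particular $\vv$ (see Section~\ref{sec:numerical}), but not in the worst case. Since $\vv$ alone does not determine the MSE, we let the adversary choose both probability vectors from
\[
\mathcal{P}:=\left\{(\p_T,\p_C)\in[0,1]^{2n}\times[0,1]^{2n}\ :\ v_1\le\dots\le v_{2n}\right\}.
\]
The next result is proved in Section~\ref{app:minimax}.

\begin{theorem}[PM has the smallest worst-case error]\label{thm:minimax}
For every $n$,
\[
\max_{\mathcal{P}}\,\mse{PM}=\min_{\W\in\mathcal{W}}\,\max_{\mathcal{P}}\,\mse{\W}.
\]
The common value is $(2n-1)^2/\bigl(8n^2(n-1)\bigr)$ for $n\ge2$ and $1$ for $n=1$. PM is also minimax for the imbalance alone, with value $4$.
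\end{theorem}

The argument in \citet[Section A.4]{KKA} treats the imbalance alone. The statement about the MSE needs a separate argument, because the noise varies with the adversary's choice. Indeed, the noise vanishes at the corner vectors used there.

\section{Numerical Results}\label{sec:numerical}

An exact calculation with four subjects shows the mechanism. Let $S_k:=W_1+\dots+W_k$. As Section~\ref{app:main} shows, the imbalance is the quadratic form in $(g_1,g_2,g_3)$ whose matrix has entries $\expe{S_kS_\ell}$. For PM, for BCRD, and for the design that picks $\pm(1,-1,-1,1)$ by a coin toss, these matrices are respectively
\[
\begin{bmatrix}1&0&0\\0&0&0\\0&0&1\end{bmatrix},\qquad
\begin{bmatrix}1&2/3&1/3\\2/3&4/3&2/3\\1/3&2/3&1\end{bmatrix},\qquad
\begin{bmatrix}1&0&-1\\0&0&0\\-1&0&1\end{bmatrix}.
\]
The second is at least the first entry by entry and the gaps are nonnegative, so BCRD never beats PM. The third design violates (A3) and has negative entries. At $\vv=(0,1,1,2)^\top$ the three imbalances are $2$, $8/3$ and $0$, so (A3) cannot be deleted from Theorem~\ref{thm:main}. At $\vv=(0,1,1,1)^\top$ all three equal $1$, in agreement with Remark~\ref{rem:strict}(a).

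\section{Discussion}\label{sec:discussion}

Once the imbalance is written in terms of the gaps, PM beats or ties a block design in every coefficient. This is why the proof needs no induction, exchange step, case distinction or auxiliary lemma, and why it uses only the signs of the correlations. Neither lemma of \citet{Bai2022} is concealed in it. No mixture is constructed, and the optimality of neighbors among all pairings comes out as the special case of Theorem~\ref{thm:main} in which all blocks have size two.

The extension from block designs to (A3) could also be reached along Bai's route, with a much heavier tool. The weights $-\expe{W_iW_j}$, $i\ne j$, are nonnegative and add to one at each subject. The total weight leaving a set $A$ of odd size is $\expe{(\sum_{i\in A}W_i)^2}\ge1$. By \citet{Edmonds1965}, these conditions describe the convex hull of the perfect matchings, so the design has the covariance matrix of a mixture of paired designs. Our proof uses the odd-set inequality only for the $n$ initial segments of odd length, and does not use Edmonds' theorem.

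The proof of Theorem~\ref{thm:main} concerns only the imbalance, so it applies unchanged to any conditionally independent responses with finite variances. Like the earlier finite-sample results, it presupposes that the order of the $v_i$ is known. It says nothing about how well that order can be recovered from several covariates.

\pagebreak
\appendix
\begin{center}
{\LARGE Supplementary Material}
\end{center}

\section{Proofs}

\subsection{The Mean Squared Error of the Estimator}\label{app:mse}

Let $\bv{\delta}:=\p_T-\p_C$ and write $Y_i=(v_i+\delta_iW_i)/2+\varepsilon_i$. Since $W_i^2=1$,
\[
2n(\hat{\tau}_{\W}-\tau)=\vv^\top\W+2\sum_{i=1}^{2n} W_i\varepsilon_i .
\]
Given $\W$, the $\varepsilon_i$ are independent with mean zero, so the right side has mean square $\expe{(\vv^\top\W)^2}+4\sum_i\expe{\varepsilon_i^2}$. By (A2), $\expe{\varepsilon_i^2}$ is the average of $p_{T,i}(1-p_{T,i})$ and $p_{C,i}(1-p_{C,i})$. This gives Equation~\ref{eq:mse}. ~$\blacksquare$

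\subsection{No Block Design Improves on PM}\label{app:main}

Let $S_k:=W_1+\dots+W_k$. Since $S_{2n}=0$, summation by parts gives $\vv^\top\W=-\sum_{k<2n}g_kS_k$. For the same reason $S_\ell=-\sum_{j>\ell}W_j$, so (A3) gives
\begin{equation}\label{eq:cov}
\expe{S_kS_\ell}=-\sum_{i\le k}\sum_{j>\ell}\expe{W_iW_j}\ \ge\ 0\qquad\text{for }k\le\ell .
\end{equation}
If $k$ is odd then $S_k$ is an odd integer, so $S_k^2\ge1$. Keeping only the odd diagonal terms of a sum of nonnegative terms,
\begin{equation}\label{eq:key}
\expe{(\vv^\top\W)^2}=\sum_{k,\ell<2n}g_kg_\ell\,\expe{S_kS_\ell}\ \ge\ \sum_{k\text{ odd}}g_k^2 .
\end{equation}
The right side is the imbalance of PM (Equation~\ref{eq:pm}), and Theorem~\ref{thm:main} follows from Equation~\ref{eq:mse}. ~$\blacksquare$

\subsection{When PM is Strictly Better}\label{app:strict}

(a) Consecutive even blocks are unions of PM pairs. By independence, both imbalances are sums over the blocks, and Inequality~\ref{eq:key} holds for each block separately. It is thus enough to consider a single block of size $m$.

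If $m=2$, the designs coincide and the condition always holds. If $m\ge4$, Equation~\ref{eq:cov} reads $\expe{S_kS_\ell}=k(m-\ell)/(m-1)$ for $1\le k\le\ell<m$. All these numbers are positive. The diagonal ones equal $1$ at the odd indices $k=1$ and $k=m-1$, and exceed $1$ elsewhere. Hence equality holds in Inequality~\ref{eq:key} exactly when all gaps vanish except possibly one of $g_1$ and $g_{m-1}$. For sorted values, this says that $m-1$ of them coincide.

(b) If all gaps are positive, equality in Inequality~\ref{eq:key} forces $\expe{S_k^2}=0$ for every even $k$. Then $W_{2j}=-W_{2j-1}$ for every $j$. In a block design, two subjects have correlation $-1$ only if they form a block, so the design is PM. ~$\blacksquare$

\subsection{PM has the Smallest Worst-Case Error}\label{app:minimax}

For $t\in[0,1]$ let $\vv(t):=(0,1+t,\dots,1+t)^\top$. By (A1), $\vv(t)^\top\W=-(1+t)W_1$, so \emph{every} design has imbalance $(1+t)^2$ at $\vv(t)$. We show that PM has its worst case at one of these vectors.

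For the imbalance alone this is immediate. Every design has imbalance $4$ at $\vv(1)$, while that of PM is always at most $(\sum_k g_k)^2=(v_{2n}-v_1)^2\le4$.

For the MSE, put $\uu:=\vv-\bv{1}\in[-1,1]^{2n}$. Since $p_{T,i}=(1+u_i+\delta_i)/2$ and $p_{C,i}=(1+u_i-\delta_i)/2$, Equation~\ref{eq:mse} becomes
\begin{equation}\label{eq:centered}
4n^2\,\mse{\W}=\expe{(\vv^\top\W)^2}+2n-\|\uu\|^2-\|\bv{\delta}\|^2 .
\end{equation}
At $\p_T=\p_C=\vv(t)/2$ we have $\uu=(-1,t,\dots,t)^\top$ and $\bv{\delta}=\bv{0}$, so for every design the right side equals
\[
h(t):=2n+2t-2(n-1)t^2 .
\]
It remains to show that under PM the right side never exceeds $\max_{[0,1]}h$. Substituting Equation~\ref{eq:pm}, with $g_k=u_{k+1}-u_k$, into Equation~\ref{eq:centered} gives
\[
4n^2\,\mse{PM}\le 2n-2\sum_{k\text{ odd}}u_ku_{k+1}.
\]
If none of these $n$ products is negative, the bound is at most $2n=h(0)$. Otherwise $u_k<0<u_{k+1}$ for some odd $k$. Put $t:=\min\{-u_k,u_{k+1}\}\in(0,1]$, so that $u_ku_{k+1}\ge-t$. Because $\uu$ is sorted, each of the other $n-1$ pairs lies within $[-1,-t]$ or within $[t,1]$, and so has product at least $t^2$. The bound is then at most $h(t)$.

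Thus PM is minimax, with value $\max_{[0,1]}h/(4n^2)$. For $n=1$ the maximum of $h$ is $h(1)=4$. For $n\ge2$ it is attained at $t=1/(2n-2)$ and equals $(2n-1)^2/(2n-2)$. ~$\blacksquare$

\end{document}
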